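# A sharp lower bound for the HTTWYL conjugate gradient method in two variables with accurate line searches, and the rates it attains

Claude

*Autonomous unpublished manuscript*

**Abstract:** The HTTWYL conjugate gradient method of Zhang and Yang is built on a normalized gradient difference and is known to converge globally. We determine how fast it can approach a nondegenerate minimizer $x^*$ in two variables. We assume a Lipschitz Hessian with condition number $\kappa>1$ at $x^*$, a safeguard parameter $\mu<\kappa^{-1/2}$, and asymptotically exact Wolfe steps. Every nonterminating run that converges to $x^*$ then satisfies
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k^2}\ge\kappa^{-1/4},$$
so its R-order is one. With exact line searches and $\kappa>3+2\sqrt2$, equality is attained on every $C^3$ function whose third derivative at $x^*$ is nonzero. For these functions we also ask which rates $\exp(-\Theta(k^\nu))$ occur from starting points arbitrarily near $x^*$. The exponents form exactly the interval $[3/2,2]$ if $3+2\sqrt2<\kappa\le100$, and $[1,2]$ if $\kappa\ge400$. In particular, local superlinear convergence fails on Rosenbrock's function.

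**Keywords:** conjugate gradient; normalized gradient difference; lower bound; R-order; superlinear convergence

**Mathematics Subject Classification:** 90C30, 65K05

## 1. Introduction

Conjugate gradient methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration $x_{k+1}=x_k+\alpha_kd_k$. With $g_k=\nabla f(x_k)$, the step is usually required to satisfy the Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.1}$$
where $0<\rho<\sigma<1$. The two-term methods take $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. The Polak–Ribière–Polyak (PRP) method [1, 2] uses $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$, where $y_k=g_{k+1}-g_k$.

In 2006, Wei, Yao and Liu [3] obtained the WYL method by replacing $y_k$ in this formula with
$$y_k^*=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k .$$
In 2024, Zhang and Yang [4] brought $y_k^*$ into the three-term methods of Li [5] and Kumam et al. [6], which approximate the memoryless BFGS direction. They proved sufficient descent and global convergence of the resulting HTTWYL method. We ask how far their convergence theorem can be strengthened toward a quasi-Newton rate.

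The closest earlier results concern the classical formulas. In 1972, Cohen [7] proved $n$-step quadratic convergence with restarts, and Kawamura and Volz [8] later allowed asymptotically exact line searches. Without restarts, Crowder and Wolfe [9] gave a linearly convergent example. In 1976, Powell [10] showed that on a convex quadratic, from an arbitrary downhill direction, the classical method either terminates or converges only linearly.

More recently, Das Gupta et al. [11] obtained worst-case linear rates for the PRP and Fletcher–Reeves methods. For BFGS, Liu et al. [12] and Xu and Hu [13] ruled out certain high-order error estimates by constructing special objectives. We know of no published lower bound on the asymptotic error of the WYL or HTTWYL method.

Two variables are a favorable case, because there the unrestarted PRP method with exact line searches has R-order at least $(1+\sqrt5)/2$ (see Section 4). We show that normalizing the gradient difference destroys this property. Our results, all for $n=2$ and under Assumptions 1 and 2 below, are the following.

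• For every $\kappa>1$, no infinite run converges faster than $\kappa^{-k^2/4}$, in the sense of Theorem 2.1.

• For $\kappa\le100$, every run that starts near $x^*$ terminates or converges at least as fast as $\exp(-ck^{3/2})$.

• Suppose that the line search is exact, $f\in C^3$ and $\nabla^3f(x^*)\neq0$. For $\kappa>3+2\sqrt2$, the lower bound is attained, and so is every rate $\exp(-\Theta(k^\nu))$ with $3/2\le\nu\le2$. For $\kappa\ge400$, all exponents down to $\nu=1$ occur. These examples choose only the starting point and leave $f$ unchanged.

Three ideas are borrowed. Powell [14] studied conjugate gradient methods through the angle between $d_k$ and $-g_k$. Our return map is a separatrix map in the sense of Chirikov [15]. The shooting argument in Lemma 3.3 is modeled on the use of supersolutions for monotone recurrences [16].

Section 2 proves the lower bound, and Section 3 determines the attainable rates. Section 4 gives applications, and Section 5 concludes.

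## 2. Algorithm and lower bound

The HTTWYL direction is
$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k+\gamma_{k+1}y_k^*,\tag{2.1}$$
where
$$\beta_{k+1}=\frac{g_{k+1}^Ty_k^*}{\eta_{k+1}}-\frac{\|y_k^*\|^2g_{k+1}^Td_k}{\eta_{k+1}^2},\qquad\gamma_{k+1}=t_{k+1}\frac{g_{k+1}^Td_k}{\eta_{k+1}},$$
$$\eta_{k+1}=\max\{\mu\|d_k\|\|y_k\|,\ \mu\|d_k\|\|y_k^*\|,\ d_k^Ty_k,\ -d_k^Tg_k,\ \|g_k\|^2\}.$$
Here $\mu>0$ and $0\le t_{k+1}\le\bar t<1$. Our results hold for every such choice of $t_{k+1}$, including that of [4].

**Algorithm 1 (HTTWYL with zero tolerance)**

Step 0: Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Find $\alpha_k>0$ satisfying (1.1), and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: Compute $d_{k+1}$ from (2.1), increase $k$ by one, and return to Step 1.

By Lemma 2.1 and inequality (2.11) of [4], for any line search,
$$g_k^Td_k\le-\Big(1-\frac{(1+\bar t)^2}{4}\Big)\|g_k\|^2,\qquad\|d_k\|\le\Big(1+\frac{1+\bar t}{\mu}+\frac1{\mu^2}\Big)\|g_k\|.\tag{2.2}$$

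The following assumptions are in force throughout Sections 2 and 3.

**Assumption 1.** We have $n=2$ and $\nabla f(x^*)=0$. On a closed disc $B$ centered at $x^*$, the Hessian is Lipschitz continuous and positive definite. The matrix $A=\nabla^2f(x^*)$ has condition number $\kappa>1$, and $0<\mu<\kappa^{-1/2}$.

**Assumption 2.** The iterates lie in $B$, and for a constant $K\geq 0$,
$$|g_{k+1}^Td_k|\le K\|g_k\|\|g_{k+1}\|\|d_k\|.\tag{2.3}$$

An *exact line search* takes the minimizer on the part of the search line inside $B$. For this search we take $\rho<1/2$. When $x_0$ is near $x^*$, it then satisfies (1.1) and Assumption 2 with $K=0$, and the iterates depend continuously on $x_0$ until the run stops.

Write $e_k=\|g_k\|$. Unless stated otherwise, constants in $O(\cdot)$ and $\asymp$ depend only on $f$, $K$ and the parameters. By (1.1) and (2.2), each step decreases $f$ by at least a constant times $e_k^2$. Since $f(x_k)-f(x^*)\asymp e_k^2$, convergence is at least R-linear, and
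$$e_k\asymp\|x_k-x^*\|,\qquad\sum_{i\ge k}e_i=O(e_k).\tag{2.4}$$

Choose orthonormal coordinates with $A=\lambda\operatorname{diag}(1,\kappa)$. Let $u^\perp$ denote $u$ rotated through $\pi/2$. For a unit vector $u=(u^{(1)},u^{(2)})$ and a positive definite matrix $G$, put
$$R(u)=\frac{u^TAu}{\lambda},\qquad m_G(u)=\frac{(u^\perp)^TGu}{u^TGu},\qquad m=m_A,\qquad z(u)=\frac12+\log_\kappa\Big|\frac{u^{(2)}}{u^{(1)}}\Big|.$$
Direct calculation gives
$$z\Big(\frac{Au}{\|Au\|}\Big)=z(u)+1,\qquad|m(u)|=h(z(u)),\tag{2.5}$$
where
$$h(z)=\frac{2M}{\kappa^z+\kappa^{-z}},\qquad M=\frac{\kappa-1}{2\sqrt\kappa}<\frac{\sqrt\kappa}{2}.$$

Along a run, define
$$u_k=\frac{d_k}{\|d_k\|},\qquad c_k=-g_k^Tu_k,\qquad T_k=\frac{g_k^Tu_k^\perp}{c_k},\qquad w_k=\frac{g_{k+1}^Tu_k^\perp}{c_k},$$
$$\theta_k=\arctan T_k,\quad a_k=1-\operatorname{sgn}(w_k)\sin\theta_k,\quad r_k=|w_k|\cos\theta_k,\quad E_k=R(u_k)T_kw_k .$$
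By (2.2), $T_k$ is bounded. Hence $c_k\asymp e_k$ and $a_k\asymp1$.

**Lemma 2.1.** Let $e_k$ be sufficiently small. Then $w_k=0$ if and only if $g_{k+1}=0$, and
$$w_k=T_k+m(u_k)+O(e_k).\tag{2.6}$$
If $w_k\ne0$, then
$$\frac{e_{k+1}}{e_k}\asymp|w_k|\asymp|T_{k+1}|,\qquad u_{k+1}=\pm\cos\theta_{k+1}\,(u_k^\perp-T_{k+1}u_k)+O(e_k).\tag{2.7}$$
If $0<|w_k|\le\sqrt\kappa/2$, then
$$T_{k+1}=a_kw_k(1+O(e_k)),\qquad R(u_{k+1})w_{k+1}=R(u_k)(1-r_k)T_k+O(e_k).\tag{2.8}$$

*Proof.* Let $A_k=A+O(e_k)$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $y_k=\alpha_kA_kd_k$. By (2.3), $y_k^Tu_k=c_k(1+O(e_k))$. Also
$$c_k(w_k-T_k)=y_k^Tu_k^\perp=m_{A_k}(u_k)\,y_k^Tu_k,$$
which gives (2.6). Condition (2.3) further gives $e_{k+1}=r_ke_k(1+O(e_k))$, and hence the first assertion.

Let $w_k\neq0$. Then
$$\frac{g_k}{e_k}=-\cos\theta_k\,u_k+\sin\theta_k\,u_k^\perp,\qquad\frac{g_{k+1}}{e_{k+1}}=\operatorname{sgn}(w_k)u_k^\perp+O(e_k).$$
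Comparing the second formula with the first at index $k+1$ gives the expression for $u_{k+1}$. The two formulas also give
$$\|y_k^*\|^2=2g_{k+1}^Ty_k^*=2a_ke_{k+1}^2(1+O(e_k)).$$
We have $\eta_{k+1}\asymp e_k^2$ and $g_{k+1}^Td_k/\eta_{k+1}=O(e_{k+1})$. Therefore
$$\beta_{k+1}=\frac{a_ke_{k+1}^2}{\eta_{k+1}}(1+O(e_k)),\qquad\gamma_{k+1}y_k^*=O(e_{k+1}^2).$$
The same bound on $g_{k+1}^Td_k/\eta_{k+1}$, with $\|y_k^*\|\le 2e_{k+1}$, shows that $-g_i^Td_i=e_i^2(1+O(e_i))$ at every index $i$. It follows that
$$T_{k+1}=\frac{\beta_{k+1}\|d_k\|c_kw_k+O(e_{k+1}^3)}{-g_{k+1}^Td_{k+1}}=\frac{e_k^2}{\eta_{k+1}}a_kw_k(1+O(e_k)).$$
This completes (2.7).

Next,
$$\|d_k\|\|y_k\|\le\sqrt{1+M^2}\,e_k^2(1+O(e_k)),\qquad\|d_k\|\|y_k^*\|\le2|w_k|e_k^2(1+O(e_k)).$$
Recall that $\mu\sqrt\kappa<1$, and note that $1+M^2\le\kappa$. If $|w_k|\le\sqrt\kappa/2$, the first two entries of $\eta_{k+1}$ are thus below $e_k^2$. Hence $\eta_{k+1}=e_k^2(1+O(e_k))$, which proves the first part of (2.8).

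For $v=\cos\theta\,(u^\perp-Tu)$ with $T=\tan\theta$, we have $Tv+v^\perp=-u/\cos\theta$. Taking the inner product with $Av$ gives
$$R(v)(T+m(v))=R(u)(T-m(u)).\tag{2.9}$$
Apply this with $u=u_k$ and $T=T_{k+1}$, and use (2.6) at $k+1$. The second part of (2.8) follows, because
$$T_{k+1}-m(u_k)=T_k-|w_k|\sin\theta_k+O(e_k)=(1-r_k)T_k+O(e_k).\qquad\blacksquare$$

Let $k\ge1$ and let $e_{k-1}$ be small. By (2.7), $|E_k|\asymp e_{k+1}/e_{k-1}$ and $e_k=O(|T_k|e_{k-1})$. The last error in (2.8) is therefore small relative to $T_k$, and
$$E_{k+1}=\big(a_k(1-r_k)+O(e_{k-1})\big)E_k\qquad\text{if }0<|w_k|\le\sqrt\kappa/2.\tag{2.10}$$
By (2.6), the condition on $w_k$ holds whenever $E_k$ is nonzero and small enough.

Put $H_k=\log_\kappa(1/|E_k|)$. For an infinite run, summation from a fixed large index gives
$$\sum_{i<k}H_i=\log_\kappa\frac1{e_{k-1}e_k}+O(k),\tag{2.11}$$
where the constant may depend on the run.

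We now fix a small threshold $\zeta>0$. Constants in $O(\zeta)$ do not depend on $\zeta$. The next lemma describes a stretch of steps on which $|w_i|$ stays below this threshold.

**Lemma 2.2.** Suppose that $e_{k-1}\le\zeta$, $w_k\ne0$, and $|w_i|<\zeta$ for $i=k-1,k,k+1$. Then there is a first index $p>k$ with $|w_p|\ge\zeta$, which we call an *exit*. For $k\le i\le p$, the vector $u_i$ is within $O(\zeta)$ of the first axis if $p-i$ is even, and of the second axis otherwise. Moreover,
$$E_i=E_p(1+O(\zeta)),\qquad|w_i|=\kappa^{-(p-i)/2}|w_p|(1+O(\zeta))\quad\text{for even }p-i.\tag{2.12}$$
The first formula holds for both parities. In particular, $|w_p|=O(\zeta)$.

*Proof.* Let $i\geq k$ with $|w_{i-1}|,|w_i|<\zeta$, and put $\varepsilon_i=|w_{i-1}|+|w_i|+e_{i-1}$. By (2.6) and (2.7), both $T_i$ and $m(u_i)$ are $O(\varepsilon_i)$. Thus $u_i$ is within $O(\varepsilon_i)$ of one axis, and $u_{i+1}$ is within $O(\varepsilon_i)$ of the other. By (2.8),
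$$T_{i+1}=w_i(1+O(\varepsilon_i)),\qquad w_{i+1}=\kappa^{\pm1}T_i(1+O(\varepsilon_i)),$$
with the plus sign when $u_{i+1}$ is near the first axis.

So $|w_i|$ grows geometrically along the indices of the first axis and decays geometrically along the others. The growing subsequence must reach $\zeta$. Summing the two geometric series and using (2.4), we get $\sum_{k\le i<p}\varepsilon_i=O(\zeta)$. Multiplying the displayed relations, and those in (2.10), gives (2.12). ∎

To describe the steps after an exit, define for $b\ge0$
$$\chi(b)=\frac b{\sqrt{1+b^2}},\qquad\Phi_b(E)=(1-b)E-\chi(b)\,|(1-b)E|.$$
Let $\Psi_z$ be the composition of the maps $\Phi_{h(z+i)}$, $i\in\mathbb Z$, applied in increasing order of $i$. For $b\le1$, the two slopes of $\Phi_b$ lie in $[(1-b)^2,1]$. Since $h(1/2)=(\kappa-1)/(\kappa+1)<1$, at most one factor has $b\ge1$. As $h$ and $h'$ decay exponentially, the composition converges, and
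$$\Psi_z(E)=\Lambda_{\operatorname{sgn}E}(z)\,E,$$
where $\Lambda_+$ and $\Lambda_-$ are Lipschitz functions of period one. For $|z|\le1/2$, both have the sign of $1-h(z)$.

**Lemma 2.3.** For small $\zeta$ there are $N$, $C$ and $\delta>0$, depending on $\zeta$, with the following property. Call $p\ge1$ *regular* if $|w_p|\ge\zeta$, $|E_p|\le\delta$ and $e_{p-1}\le\delta$. If $p$ is regular, then either $w_i=0$ for some $i\le p+2N$, or there is a first index $p'>p+2N$ with $|w_{p'}|\ge\zeta$.

In the second case, $p'$ is an exit, $p'-p$ is odd and exceeds $2N+4$, and
$$\begin{gathered}|H_{p'}-(p'-p)/2|\le C,\\ H_p-C\le H_i\le H_{p'}+C\quad(p\le i\le p'),\\ |H_i-H_{p'}|\le C\quad(p+2N\le i\le p').\end{gathered}\tag{2.13}$$
If $p$ is itself an exit and $z=z(u_p)$, then
$$|w_p|=2M\kappa^z(1+O(\zeta)),\qquad E_{p'}=\Psi_z(E_p)+O(\zeta|E_p|),\tag{2.14}$$
$$|E_{p'}|=4M^2\frac{|w_{p'}|}{|w_p|}\kappa^{-(p'-p-1)/2}(1+O(\zeta)).\tag{2.15}$$
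For an exit $p$ in the first case, (2.14) holds with $E_{p'}$ replaced by zero.

*Proof.* Here $o(1)$ refers to $\delta\to0$ with $\zeta$ fixed. We set $E_i=0$ after the run stops. Regularity gives $T_p=o(1)$, so $h(z)\ge\zeta/2$ for $z=z(u_p)$. Hence $|z|\le Z$ for some $Z=Z(\zeta)$. Choose $N>Z$ with $h(N-Z)<\zeta/2$.

Suppose that $T_i=o(1)$, and put $b=|m(u_i)|$. Lemma 2.1 and (2.10) give
$$|w_i|=b+o(1),\quad T_{i+1}=m(u_i)+o(1),\quad w_{i+1}=o(1),\quad E_{i+1}=(1-b+o(1))E_i.$$
If $w_{i+1}\ne0$, then $r_{i+1}=o(1)$ and $a_{i+1}=1-\operatorname{sgn}(E_{i+1})\chi(b)+o(1)$. Since $u+m(u)u^\perp$ is parallel to $Au$, a second step gives
$$E_{i+2}=\Phi_b(E_i)+o(|E_i|),\qquad T_{i+2}=o(1),\qquad u_{i+2}=\pm\frac{Au_i}{\|Au_i\|}+o(1).$$
The formula for $E_{i+2}$ also holds if $w_{i+1}=0$. Repeat this $N$ times and put $k=p+2N$. By (2.5),
$$E_k=\Phi_{h(z+N-1)}\circ\cdots\circ\Phi_{h(z)}(E_p)+o(|E_p|).\tag{2.16}$$

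Suppose that $E_k\ne0$. Then $w_{k\pm1}=o(1)$, the vector $u_k$ is near the second axis, and for small $\delta$,
$$\zeta>|w_k|=h(z+N)+o(1)=2M\kappa^{-z-N}(1+O(\zeta)).$$
Lemma 2.2 gives an exit $p'$ with $p'-k$ odd. Since $w_{k+1}=o(1)$, we have $p'-k>4$. Also $|E_{k+1}|=|w_kw_{k+1}|(1+O(\zeta))$, so (2.12) yields
$$|E_{p'}|=2M\kappa^{-z}|w_{p'}|\,\kappa^{-(p'-p-1)/2}(1+O(\zeta)).\tag{2.17}$$
This proves the first line of (2.13). The other two follow from (2.12) and from $|E_{i+1}|=O(|E_i|)$ for $p\le i<k$.

Finally, let $p$ be an exit. Then $z<0$ and $h(z)=|w_p|+o(1)=O(\zeta)$. This gives the first part of (2.14) and turns (2.17) into (2.15). The factors of $\Psi_z$ missing from (2.16) satisfy $\sum h(z+i)=O(\zeta)$, which gives the second part of (2.14). ∎

By (2.13), a run that makes $H_i$ large must spend about $2H_i$ steps before it can increase $H_i$ substantially again. This is the source of the lower bound.

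**Theorem 2.1.** Let Assumption 1 hold. Every infinite run of Algorithm 1 that satisfies Assumption 2 from some index on has, for some constant $C$,
$$\|x_k-x^*\|\ge\kappa^{-k^2/4-Ck}\quad\text{for infinitely many }k.$$
In particular,
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k^2}\ge\kappa^{-1/4}.\tag{2.18}$$
Thus its R-order is one, and it is not $l$-step quadratically convergent for any $l$.

*Proof.* The preceding lemmas apply at all large indices. Suppose that $k$ is large and $|E_k|\le\delta_1$, where $\delta_1>0$ is a small constant. Then there is a first $p\ge k$ with $|w_p|\ge\zeta$, and
$$|E_p|=O(|E_i|)\qquad(k\le i\le p).\tag{2.19}$$
Indeed, this follows from (2.10) if one of $k,k+1,k+2$ qualifies. Otherwise it follows from (2.10) and Lemma 2.2 at $k+1$. If $\delta_1$ is small enough, $p$ is regular. By (2.13) and (2.19), $H_i\le(p'-k)/2+C$ for $k\le i<p'$.

Now divide all large indices into consecutive blocks. A block starting at $k$ is $[k,p')$ if $|E_k|\le\delta_1$, and is $\{k\}$ otherwise. On a block of length $D$ we have $H_i\le D/2+C$, with one constant $C$ for all blocks. If $k$ is the first index of a block, the preceding lengths sum to at most $k$, so
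$$\sum_{i<k}H_i\le k^2/2+O(k).$$
Since $e_k=O(e_{k-1})$, formula (2.11) gives $2\log_\kappa(1/e_{k-1})\le k^2/2+O(k)$. The theorem follows from (2.4). ∎

## 3. Attainable convergence rates

We say that an infinite run has *exponent* $\nu$ if $\log(1/\|x_k-x^*\|)\asymp k^\nu$ as $k\to\infty$, with constants that may depend on the run. Which exponents occur is governed by the multipliers $\Lambda_\pm$.

**Lemma 3.1.** (i) Put $V(E)=8E$ for $E\ge0$ and $V(E)=-E$ for $E<0$. If $\kappa\le100$, there is $\vartheta<1$ such that $V(\Psi_z(E))\le\vartheta V(E)$ for all $z$ and $E$.

(ii) If $\kappa\ge400$, there is $\omega\in(0,1/2)$ such that $h(\omega)>1$ and
$$|\Lambda_+(0)|>\kappa^{2\omega},\qquad|\Lambda_-(\omega)|>\kappa^{-2\omega}.$$

*Proof.* The map $\Phi_b$ multiplies $|E|$ by $|1-b|(1-\chi(b))$ if its output is positive, and by $|1-b|(1+\chi(b))$ if its output is negative. It reverses the sign exactly when $b>1$. We use the inequalities
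$$\frac1{2(1+b^2)}\le1-\chi(b)<\frac1{2b^2}.$$

(i) Here $0<b\le M<5$. If $b\le1$, then $\Phi_b$ multiplies $V$ by at most $1-b^2$. A change from positive to negative multiplies $V$ by $(b-1)(1+\chi(b))/8<1$. A change from negative to positive multiplies it by
$$8(b-1)(1-\chi(b))<4(b-1)/b^2\le1.$$
So $V(\Psi_z(\pm1))<V(\pm1)$ for each $z$. Continuity and periodicity give a uniform $\vartheta$.

(ii) Put $S=\sqrt\kappa\ge20$, and define $X=\kappa^\omega$ by $X^2=0.8S$. Then $X\ge4$. Consider a group of factors whose values of $b$ sum to at most $\varepsilon\le0.2$. Their combined multiplier is at least $(1-\varepsilon)^2$ on positive inputs. On negative inputs it is at least $1-2\varepsilon^2$, because $(1-b)(1+\chi(b))\ge1-2b^2$. For $|z|\le1/2$, the bound $h(t)\le2M\kappa^{-|t|}$ gives
$$\sum_{i\ge1}h(z-i)\le\frac{\kappa^z}S,\qquad\sum_{i\ge1}h(z+i)\le\frac{\kappa^{-z}}S.$$

At $z=0$, both sums are at most $0.05$. Also $M-1\ge0.44875S$ and $1+\chi(M)>1.99$. Hence
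$$|\Lambda_+(0)|\ge0.95^2\cdot0.44875S\cdot1.99\cdot0.995>0.8S=X^2.$$

At $z=\omega$, the sums are at most $0.2$ and $1/80$. The central value $b=h(\omega)=(S-1/S)/(X+1/X)$ satisfies $4.69<b\le1.25X$. Thus $b(b-1)\ge\frac34(1+b^2)$, and the central multiplier has modulus at least $3/(8b)\ge0.3/X$. Therefore
$$X^2|\Lambda_-(\omega)|\ge0.92\cdot0.3X\cdot(79/80)^2>1.\qquad\blacksquare$$

**Theorem 3.1.** Let Assumptions 1 and 2 hold with $\kappa\le100$. There is $c>0$ such that every infinite run starting sufficiently near $x^*$ satisfies
$$\|x_k-x^*\|\le\exp(-ck^{3/2})\quad\text{for all large }k.$$

*Proof.* By (2.14) and Lemma 3.1(i), we can fix $\zeta$ so that $V(E_{p'})\le\vartheta_1V(E_p)$ at every regular exit, with $\vartheta_1<1$.

Since $T_0=0$, formulas (2.6) and (2.8) give $E_1=O(e_0)$. For small $e_0$, the argument for (2.19) gives a regular index. Lemma 2.3 then gives an exit $p_1$ with $|E_{p_1}|\le\delta/8$. By induction, all the exits $p_{j+1}=p_j'$ are regular, and
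$$|E_{p_j}|\le8\vartheta_1^{\,j-i}|E_{p_i}|\qquad(i\le j).$$
Thus $j=O(H_{p_j})$, and $H_{p_i}=O(H_{p_j})$ for $i\le j$. The first line of (2.13) now gives $p_j-p_1=O(H_{p_j}^2)$.

By (2.13) again, $H_k\ge H_{p_j}-C$ on $[p_j,p_j+2N]$, and $H_k\ge H_{p_{j+1}}-C$ on $[p_j+2N,p_{j+1}]$. Hence $H_k\ge c'\sqrt k$ for all large $k$, with $c'>0$ independent of the run. Formula (2.11) completes the proof. ∎

The examples require starting points from which the method does not stop after two steps.

**Lemma 3.2.** Let $f$ be $C^3$ near $x^*$ with $\nabla^3f(x^*)\ne0$, and let the line search be exact. For all but finitely many unit vectors $v$, the run from $x^*+sv$ has $E_1\ne0$ for all small $s>0$.

*Proof.* Let $v$ lie on neither axis. Then $T_1=w_0=m_{A_0}(u_0)\ne0$ for small $s$. Also $w_1=T_1+m_{A_1}(u_1)$, and the formula for $u_1$ in (2.7) is exact. By (2.9),
$$w_1=\frac{R(u_0)}{R(u_1)}\big(m_{A_0}(u_0)-m(u_0)\big)+\big(m_{A_1}(u_1)-m(u_1)\big).\tag{3.1}$$
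Put $v'=v-(v^TA^2v/v^TA^3v)Av$. Then $x_1=x^*+sv'+O(s^2)$ and $x_2=x^*+O(s^2)$, so
$$A_0=A+\tfrac s2\nabla^3f(x^*)[v+v']+o(s),\qquad A_1=A+\tfrac s2\nabla^3f(x^*)[v']+o(s).$$
As $s\to0$, the lines of $u_0$ and $u_1$ tend to those of $Av$ and $(A^2v)^\perp$. Thus $w_1=sW(v)+o(s)$, where $W$ is real analytic on the whole unit circle. It suffices to show that $W\not\equiv0$.

Suppose that $W\equiv0$, and write $f_{ijl}$ for the third derivatives at $x^*$. On the axes $v'=0$, and $W(1,0)$ and $W(0,1)$ are nonzero multiples of $f_{112}$ and $f_{122}$. These two derivatives therefore vanish, so the first-order terms of $A_0$ and $A_1$ are diagonal.

For $G=\operatorname{diag}(a,b)$ and $u=\pm(\cos\psi,\sin\psi)$,
$$m_G(u)=\frac{(b/a-1)\tan\psi}{1+(b/a)\tan^2\psi}.$$
Let $v\to(1,0)$, and let $\psi$ be the polar angle of $Av$. The first term of (3.1) contributes $-f_{111}\psi/(2\lambda)+O(\psi^2)$ to $W$. The second contributes $O(\psi^2)$, because $v'=O(\psi)$ and the limiting line of $u_1$ is within $O(\psi)$ of an axis. So $f_{111}=0$. The other axis gives $f_{222}=0$, which contradicts $\nabla^3f(x^*)\ne0$. ∎

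Now let $\kappa>3+2\sqrt2$, which means $M=h(0)>1$. If $\kappa\ge400$, put $\omega_+=0$, $\omega_-=\omega$ and $n_*=0$. Otherwise put $\omega_\pm=0$, and choose an integer $n_*\ge0$ with $\kappa^{n_*}|\Lambda_\pm(0)|>1$. In both cases, for each sign $\varsigma$,
$$\Lambda_\varsigma(\omega_\varsigma)<0<\Lambda_\varsigma(1/2),\qquad\log_\kappa|\Lambda_\varsigma(\omega_\varsigma)|>2(\omega_{-\varsigma}-\omega_\varsigma)-n_*.\tag{3.2}$$
These inequalities allow us to prescribe the gaps between exits.

**Lemma 3.3.** Let $\kappa>3+2\sqrt2$, and assume the hypotheses of Lemma 3.2. Let $D_1,D_2,\ldots$ be integers with $D_{j+1}-D_j\ge n_*$. Every neighborhood of $x^*$ contains the starting point of an infinite run with regular exits $p_0$ and $p_{j+1}=p_j'$, $j\geq 0$, for which $H_{p_j}-D_j$ is bounded.

*Proof.* We choose $\zeta$ small relative to the margins in (3.2). We may add any fixed integer to all the $D_j$.

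*The family of runs.* Choose $v$ as in Lemma 3.2 such that $z_0=z(Av/\|Av\|)$ is negative, $h(z_0)<\zeta/(2\kappa)$, and $z_0$ is within $\zeta$ of $\frac12+\mathbb Z$. Consider the runs from $x^*+sv$ for $0<s\le s_0$, with $s_0$ small. Lemma 2.2 applies at $k=1$ and gives an even regular exit $p_0$. Moreover, $E_{p_0}\ne0$, and $E_{p_0}\to0$ as $s\to0$.

As long as the exits $p_{j+1}=p_j'$ exist and are regular, $p_j-j$ is even. Define
$$\varphi_j(s)=\log_\kappa\frac\zeta{2M}+\frac{\log(|w_{p_j}|/\zeta)}{\log|w_{p_j}/w_{p_j-2}|}-\frac{p_j-j}2 .$$
The middle term equals $\log_\kappa(|w_{p_j}|/\zeta)+O(\zeta)$. Lemmas 2.2 and 2.3 therefore give $\varphi_0=z_0+O(\zeta)$ and
$$\frac{E_{p_{j+1}}}{E_{p_j}}=\Lambda_{\operatorname{sgn}E_{p_j}}(\varphi_j)+O(\zeta),\qquad|E_{p_{j+1}}|=4M^2\kappa^{\varphi_{j+1}-\varphi_j}(1+O(\zeta)).\tag{3.3}$$
If the run stops after $p_j$, the first formula holds with left side zero.

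*Continuity.* Each $w_i$ depends continuously on $s$. By induction on $j$, a small change of $s$ leaves $p_j$ unchanged unless $|w_{p_j}|=\zeta$, in which case $p_j$ may increase by two. Such a shift does not affect the next exit, because $p'-p>2N+4$. At the shift, the middle term of $\varphi_j$ jumps from $0$ to $1$ and the last term drops by $1$. Thus existence of $p_j$ is an open condition on $s$, the function $\varphi_j$ is continuous, and $\operatorname{sgn}E_{p_j}$ is locally constant.

*The first interval.* By (3.2) and (3.3), $p_1$ exists on $(0,s_0]$, and $E_{p_1}$ has a constant sign $\varsigma_1$ there. Also $\varphi_1\to-\infty$ as $s\to0$. Put
$$\varsigma_j=(-1)^{j-1}\varsigma_1,\qquad n_j=n_0+D_1+\dots+D_j,\qquad\tau_j=\omega_{\varsigma_j}-n_j\qquad(j\ge0),$$
where the integer $n_0$ is chosen so that $\varphi_0\in[\tau_0-2,\tau_0]$.

We construct nested compact intervals $I_j\subset(0,s_0]$, $j\geq1$, on which $p_j$ exists and
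$$\operatorname{sgn}E_{p_j}=\varsigma_j,\qquad\varphi_j(I_j)=[\tau_j-1,\tau_j].\tag{3.4}$$
After a large constant is added to the $D_j$, we have $\tau_1<\varphi_1(s_0)$, so $I_1$ exists. By (3.3) and (3.4), $|E_{p_j}|\asymp\kappa^{-D_j}$ on $I_j$, and $|E_{p_{j+1}}|=O(\kappa^{-D_j})$ there whenever $p_{j+1}$ exists. Since $D_j\ge D_1$ is large, all exits used below are regular.

*The inductive step.* Given $I_j$, choose $s_a,s_b\in I_j$ with $\varphi_j(s_a)=\tau_j$ and $\varphi_j(s_b)\in\frac12+\mathbb Z$. By (3.2) and (3.3), $p_{j+1}$ exists at both points. The sign of $E_{p_{j+1}}$ is $\varsigma_{j+1}$ at $s_a$ and $-\varsigma_{j+1}$ at $s_b$. Since $\varphi_{j-1}\le\tau_{j-1}$, we also have
$$\begin{aligned}\varphi_{j+1}(s_a)&\ge2\tau_j-\tau_{j-1}+\log_\kappa|\Lambda_{\varsigma_j}(\omega_{\varsigma_j})|-O(\zeta)\\&>\omega_{\varsigma_{j+1}}-2n_j+n_{j-1}-n_*\ \ge\ \tau_{j+1}.\end{aligned}$$

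Because the two signs differ, there is a first point $s_c$ on the way from $s_a$ to $s_b$ at which $p_{j+1}$ does not exist. At $s_c$ we have $w_i=0$ for some $i\le p_j+2N$. As $s$ approaches $s_c$ from the side of $s_a$, it follows that $E_i\to0$. Then $E_{p_{j+1}}\to0$ by (2.10) and (2.13), so $\varphi_{j+1}\to-\infty$. By continuity, some compact interval $I_{j+1}$ between $s_a$ and $s_c$ satisfies (3.4) for $j+1$.

Any $s\in\bigcap_jI_j$ gives the required run. ∎

**Theorem 3.2.** Let Assumption 1 hold with $\kappa>3+2\sqrt2$. Let $f$ be $C^3$ near $x^*$ with $\nabla^3f(x^*)\ne0$, and let the line search be exact. Every neighborhood of $x^*$ contains starting points of infinite runs with each of the following behaviors.

(a) Equality holds in (2.18).

(b) The run has any prescribed exponent $\nu\in[3/2,2]$.

(c) If $\kappa\ge400$, the run has any prescribed exponent $\nu\in[1,3/2)$. For $\nu=1$, it can be chosen with
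$$\inf_k\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}>0.$$

*Proof.* We use Lemma 3.3, and constants may now depend on the run. By (2.13), $p_j-p_{j-1}=2D_j+O(1)$. On $[p_{j-1},p_j]$ we have $D_{j-1}-C\le H_k\le D_j+C$, and $H_k=D_j+O(1)$ except at the first $2N$ indices.

For $1\le\nu<2$, put $\xi=(\nu-1)/(2-\nu)$ and $D_j=(n_*+1)\lceil j^\xi\rceil$. This sequence is admissible if $\nu\ge3/2$, since then $\xi\ge1$. If $\kappa\ge400$, it is always admissible, since $n_*=0$.

For $\nu>1$ we get $p_j\asymp j^{\xi+1}$ and $H_k\asymp k^{\nu-1}$. By (2.11), the exponent is $\nu$. For $\nu=1$, the sequence $H_k$ is bounded. Then $|w_k|$ is bounded away from zero, and (2.7) gives the last assertion of (c). For $\nu=2$, take $D_j=(n_*+1)2^j$, which gives $H_k\asymp k$.

For (a), take $D_j=(n_*+1)\,j!$. Then $p_j=(2+o(1))D_j$ and $p_j=o(p_{j+1})$. Let $p_j\le k\le p_{j+1}$, and put $l=\max\{k-p_j-2N,0\}$. Since $2p_j+l\le(1+o(1))p_{j+1}$,
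$$\sum_{i<k}H_i\ge\big(\tfrac12-o(1)\big)(p_j^2+l\,p_{j+1})\ge\big(\tfrac12-o(1)\big)(p_j+l)^2=\big(\tfrac12-o(1)\big)k^2.$$
By (2.11), $\log_\kappa(1/e_k)\ge(\frac14-o(1))k^2$. Theorem 2.1 supplies the reverse inequality along a subsequence. ∎

Combining the three theorems with R-linear convergence gives the following classification.

**Corollary 3.1.** Under the hypotheses of Theorem 3.2, the set of exponents attained from starting points arbitrarily near $x^*$ is $[3/2,2]$ if $3+2\sqrt2<\kappa\le100$, and $[1,2]$ if $\kappa\ge400$.

**Remark 3.1.** The number $3+2\sqrt2$ in Theorem 3.2 cannot be lowered. Below it, $M<1$ and $\Lambda_\pm$ are bounded away from zero. The proof of Theorem 3.1 then gives $H_{p_j}\asymp j$ and $p_j\asymp j^2$, so infinite runs starting near $x^*$ have exponent $3/2$.

## 4. Applications

**The WYL method.** With exact line searches, the results also hold for the original WYL method. In that case the calculation in Lemma 2.1 gives the exact formulas
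$$w_k=T_k+m_{A_k}(u_k),\qquad T_{k+1}=a_kw_k .$$
Let $M'$ bound $|m_{A_k}|$ on $B$. If $|T_k|\le M'$, then $|T_{k+1}|\le4M'$. Otherwise $w_k$ has the sign of $T_k$, so $a_k\le1/(1+T_k^2)$ and $|T_{k+1}|\le1$.

Hence $\|d_k\|\|y_k\|$ and $\|d_k\|\|y_k^*\|$ are $O(e_k^2)$. The WYL run is therefore an HTTWYL run for every sufficiently small $\mu$.

**The cost of normalization.** For the PRP method with exact line searches, $d_{k+1}^Ty_k=0$ and $g_{k+1}^Td_k=0$. In two variables, $d_{k+1}$ and $x^*-x_{k+1}$ are then both within an angle $O(e_k)$ of the line orthogonal to $Ad_k$. This gives
$$e_{k+2}=O(e_{k+1}e_k),$$
and an R-order of at least $(1+\sqrt5)/2$. By Theorem 2.1, replacing $y_k$ with $y_k^*$ lowers the R-order of every infinite run converging to $x^*$ to one.

**Rosenbrock's function.** For $f(a,b)=100(b-a^2)^2+(1-a)^2$, the Hessian at $(1,1)$ has trace $1002$ and determinant $400$. Thus $\kappa\approx2508$, and the third derivative is nonzero.

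Take exact line searches and $\mu\le0.019$. By Theorem 3.2, every neighborhood of $(1,1)$ contains starting points with each exponent in $[1,2]$, including points from which convergence is only linear. The same runs occur for the extended Rosenbrock function in every even dimension, if all two-variable blocks start at the same point. That function is among the test problems of [4].

## 5. Conclusions

In two variables, with asymptotically exact steps and $\mu<\kappa^{-1/2}$, the convergence theorem for HTTWYL cannot be improved to any R-order above one. The limit is $\kappa^{-k^2/4}$. With exact searches and a nonzero third derivative, it is attained for every $\kappa>3+2\sqrt2$. In that setting, superlinear convergence from all nearby points holds for $\kappa\le100$ and fails for $\kappa\ge400$.

We have not located the transition within $100<\kappa<400$, and we make no claim about the measure of the starting points in Theorem 3.2. General runs in three or more variables, larger safeguards, and line searches of fixed accuracy remain outside the analysis.
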